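\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{subsection}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kohonen neural networks and almost everywhere convergence:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reconsider the theorem of Bianchi, Calogero and Tirozzi stating that, under a drift condition, the Kohonen algorithm converges a.e. whenever the learning parameter satisfies $\sum\eta(n)=\infty$ and $\eta(n)\to0$. The statement is false: unless $\eta(n)\log n\to0$, almost every trajectory of every network fails to converge. We prove that, under the hypotheses of that theorem, its conclusion holds if and only if $\eta(n)\log n\to0$ and the drift has a uniformity which the original proof takes for granted. The proof of convergence consists of one Taylor expansion and one non-negative supermartingale. Without the logarithmic condition the convergence still holds in mean square. We apply the result to uniformly distributed data.
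\end{abstract}

\section{Introduction}

The Kohonen algorithm \cite{Ko} divides a set of data into clusters, each represented by a weight vector. The data are presented in random order, and each of them attracts some of the weights by an amount proportional to the \emph{learning parameter} $\eta(n)$. In practice one observes a single run, so it matters whether the weights converge almost everywhere (a.e.) or only on average.

The classical conditions for a.e. convergence are $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$. The second excludes the slow decays preferred in applications. The main theorem of Bianchi, Calogero and Tirozzi \cite[Theorem 2.2]{BCT} asserts that it can be replaced by $\eta(n)\to0$, provided that the mean displacement of the weights always reduces their distance from a fixed configuration $\tilde\omega$.

That theorem cannot be proved as stated, because it is false. It fails already for one neuron, uniform data and $\eta(n)=1/\log(n+3)$. We prove instead a necessary and sufficient condition for its conclusion, under its own hypotheses. Every case in which the original statement is true is therefore covered.

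The right condition on the decay is $\eta(n)\log n\to0$. This threshold is well known in stochastic approximation, where it is usually reached through large deviation estimates and a comparison with a differential equation. Our main contribution is a proof which needs neither. Let $W_n$ be the squared distance of the weights from $\tilde\omega$, and let $t_n=3+\sum_{k<n}\eta(k)$. If the drift is uniformly negative where $W_n\ge\eps$, then
\[
t_n^{\,W_n/\eps-4}+\frac1{t_n}
\]
is a supermartingale for large $n$. It is therefore bounded, and since $t_n\to\infty$ this forces $\limsup W_n\le4\eps$.

Section 2 defines the algorithm, reviews the earlier results, and contains the theorem and its proof. Section 3 examines the usual learning parameters. Section 4 verifies the hypotheses for uniform data, and Section 5 concludes.

\section{The Kohonen Network}

\subsection{An intuitive description}

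One step of the algorithm changes $W_n$ by a quantity of order $\eta(n)$, whose mean is negative away from $\tilde\omega$. The function $e^{\lambda W_n}$ inherits the negative mean increment as long as $\lambda\eta(n)$ is small. If $\eta(n)\log n\to0$, we may let $\lambda$ grow like any multiple of $\log t_n$. We can then divide by a power of $t_n$, which makes the steps taken near $\tilde\omega$ negligible.

The same logarithm appears as an obstruction. Among the first $n$ inputs there are runs, of length proportional to $\log n$, that fall in one small ball. Such a run drags the weights over a distance of order $\eta(n)\log n$. The weights cannot settle unless this distance tends to zero.

\subsection{Exact definition}

The inputs $\xi(1),\xi(2),\dots$ are independent and have a common density $f$ with compact support $\Omega\subset\mathbb{R}^M$. The initial weights $\omega_1(0),\dots,\omega_N(0)$ are distinct, independent of the inputs, and lie in a fixed closed ball $K\supset\Omega$. The $\sigma$-algebra $\F_n$ is generated by the initial weights and the first $n$ inputs.

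At step $n$ the \emph{winner} $v$ is the neuron whose weight is nearest to $\xi(n+1)$, and
\begin{equation}\label{alg}
\omega_i(n+1)=\omega_i(n)+\eta(n)\Lambda(i,v)\bigl(\xi(n+1)-\omega_i(n)\bigr),\qquad i=1,\dots,N.
\end{equation}
As in \cite{BCT}, the learning parameter is deterministic and $1>\eta(0)\ge\eta(1)\ge\dots>0$. Of the neighborhood function we require only $0\le\Lambda(i,v)\le1$ and $\Lambda(v,v)=1$. This includes the choice of \cite{BCT}, the indicator of $|i-v|\le s$.

The weights stay in $K$ by convexity. They also stay distinct, and the winner is unique, a.e. Indeed, if the weights are distinct, the inputs producing a tie lie in finitely many hyperplanes. Given the winner, two weights with the same value of $\Lambda(\cdot,v)$ cannot merge, and two weights with different values merge for at most one input.

\subsection{General formulation}

\begin{Definition}
Let $y=(y_1,\dots,y_N)$ be a configuration of distinct weights. Its Voronoi cell $\Pi(y)_v$ is the set of $x\in\Omega$ for which $y_v$ is a nearest weight. The \emph{drift} relative to a point $\tilde\omega\in\mathbb{R}^{M\times N}$ is
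\[
g(y)=\sum_{i=1}^N(y_i-\tilde\omega_i)\cdot\sum_{v=1}^N\int_{\Pi(y)_v}\Lambda(i,v)(x-y_i)f(x)\,dx .
\]
\end{Definition}

Write $g_n=g(\omega(n))$ and
\[
W_n=\sum_i\|\omega_i(n)-\tilde\omega_i\|^2,\qquad
G_n=\sum_i\Lambda(i,v)\,(\omega_i(n)-\tilde\omega_i)\cdot(\xi(n+1)-\omega_i(n)).
\]
Subtracting $\tilde\omega_i$ from (\ref{alg}) and squaring gives
\begin{equation}\label{step}
W_{n+1}=W_n+2\eta(n)G_n+\eta(n)^2R_n,\qquad \E(G_n|\F_n)=g_n .
\end{equation}
Weights and inputs lie in $K$, so $W_n$, $|G_n|$ and $|R_n|$ are bounded by a deterministic constant $C$. Our proof of convergence uses nothing else about the algorithm.

\subsubsection{The theorem of convergence}

The classical results on the Kohonen algorithm are surveyed by Cottrell, Fort and Pag\`es \cite{CFP}. They already warn that $\sum\eta(n)=\infty$ and $\eta(n)\to0$ do not in general ensure a.e. convergence. The approach through $g$ and (\ref{step}) is that of Feng and Tirozzi \cite{FT}, on which \cite{BCT} builds.

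For stochastic approximation with bounded noise, the sufficiency of steps $o(1/\log n)$ can be found in Bena\"{\i}m \cite[Sections 4--6]{Be} and in Kushner and Yin \cite[Chapter 5]{KY}. That route has three stages. The noise is controlled on time windows by an exponential maximal inequality and the Borel--Cantelli lemma. The interpolated trajectory is then compared with a differential equation. Finally the limit sets of the equation are identified. For the Kohonen algorithm one must also allow for the discontinuity of the mean field where two weights meet. Sharp conditions of the same kind were obtained by Chan and Williams \cite{CW} for diffusions, and by Appleby, Berkolaiko and Rodkina \cite{ABR} for scalar recursions with additive noise.

Direct supermartingale proofs, in the manner of Robbins and Siegmund \cite{RS}, are shorter. The closest to ours is that of Liu, Xie and Zhang \cite{LXZ}, who use the squared excess of the process over a threshold and assume $\sum\eta(n)^2<\infty$. Nguyen et al.\ \cite{Ng} allow unbounded noise and assume $\sum\eta(n)^p<\infty$ for a finite $p$. Neither result covers a decay such as $1/\log^2n$.

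From \cite{RS} we take the device of adding the tail of a summable error to obtain a supermartingale. The two cases, above and below a threshold, also appear in \cite{LXZ}. Exponentiating a process with negative drift is classical, see Hajek \cite{Ha}. What we have not seen elsewhere is the use of $t_n$ as the base of the exponential, which reaches the sharp threshold and identifies the limit in a single step. The only result we quote for the convergence is the following \cite[Chapter 11]{Wi}.

\begin{Theorem}[Doob]\label{doob}
A non-negative supermartingale converges a.e. to a finite limit. In particular almost all its trajectories are bounded.
\end{Theorem}

In \cite{BCT}, $\Theta$ denotes the set of configurations whose Voronoi tessellation occurs during the learning. For us $\Theta$ may be any set which a.e. contains every $\omega(n)$. The hypotheses of \cite[Theorem 2.2]{BCT} are
\begin{gather}
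g(y)\le0\ \text{ for all }y\in\Theta,\text{ with equality only if }y=\tilde\omega,\tag{H1}\\
\sum_n\eta(n)=\infty,\qquad\eta(n)\to0,\tag{H2}
\end{gather}
together with the uniqueness of the point $\tilde\omega$ in (H1), which we shall not need. We consider two further conditions, with the convention $\inf\emptyset=+\infty$:
\begin{gather}
\text{a.e., for every }\eps>0,\qquad\inf\{-g_n:\ n\ge0,\ W_n\ge\eps\}>0,\tag{U}\\
\eta(n)\log n\to0.\tag{L}
\end{gather}

\begin{Theorem}\label{main}
Under {\rm(H1)} and {\rm(H2)}, $\omega(n)\to\tilde\omega$ a.e. if and only if {\rm(U)} and {\rm(L)} hold. More precisely:
\begin{enumerate}
\item[(a)] {\rm(U)} and {\rm(L)} imply $\omega(n)\to\tilde\omega$ a.e.
\item[(b)] {\rm(U)} alone implies $\E W_n\to0$.
\item[(c)] If $\omega(n)\to\tilde\omega$ a.e., then {\rm(U)} holds.
\item[(d)] If {\rm(L)} fails, then a.e. the sequence $\omega(n)$ has no limit. This part needs neither {\rm(H1)} nor {\rm(H2)}.
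\end{enumerate}
\end{Theorem}

\begin{remark}
Part (d) disproves \cite[Theorem 2.2]{BCT}. Take $N=M=1$, uniform data on $[0,1]$ and $\eta(n)=1/\log(n+3)$. There is only one tessellation, so $\Theta\supset[0,1]$. Since $g(y)=(y-\tilde\omega)(\frac12-y)$, the unique point satisfying (H1) is $\tilde\omega=\frac12$. Condition (H2) holds, and yet the weight a.e. has no limit.

The gap in the original proof is at formula (2.3.18) of \cite{BCT}, where the term in $\eta(n)^2$ is treated as negligible against $\eta(n)g_n$. This is justified only while $g_n$ stays away from zero. It shows that the weights reach each neighborhood of $\tilde\omega$, but not that they remain there.
\end{remark}

\begin{remark}\label{unif}
Condition (U) is the form, along trajectories, of inequality (2.3.20) of \cite{BCT}, which is inferred there from (H1) without argument. By compactness the inference is correct whenever $g$ extends continuously to the closure of $\Theta$ and (H1) holds on that closure.

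It is not correct in general. Take $M=1$, $N=2$, $\Lambda\equiv1$, uniform data on $[-1,1]$ and $\omega_1(0)<\omega_2(0)$. The order is preserved, so we may take $\Theta=\{y_1<y_2\}$. For $\tilde\omega=(1,-1)$ we have $g(y)=-y_1^2-y_2^2+y_1-y_2<0$ on $\Theta$. But $W_n\ge2$ for all $n$, so (U) fails by part (b). In this example $\tilde\omega$ is not the only point satisfying (H1). We do not decide whether uniqueness, for the set $\Theta$ of \cite{BCT}, would force (U). Theorem \ref{main} holds in either case, and by (c) no convergent case is lost by assuming (U).
\end{remark}

\noindent\textsl{\textbf{Proof}}

\medskip
Fix $\eps,\delta>0$ and consider the decreasing events
\[
A_n=\{g_k\le-\delta\ \text{ for every }k\le n\text{ such that }W_k\ge\eps\}\in\F_n,\qquad A=\bigcap_nA_n .
\]
Under (U), the event $A$ increases to an event of probability one as $\delta\downarrow0$.

\medskip
\noindent(a) Put
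\[
t_n=3+\sum_{k<n}\eta(k),\qquad a_n=\eta(n)\log t_n,\qquad V_n=t_n^{\,W_n/\eps-4}.
\]
By (H2), $t_n\to\infty$, so $\eta(n)=o(a_n)$. By (L) and $t_n\le n+3$, we have $a_n\to0$. From (\ref{step}) and $0\le\log(t_{n+1}/t_n)\le\eta(n)$ we get
\[
\log\frac{V_{n+1}}{V_n}
=\frac{W_{n+1}-W_n}{\eps}\log t_n+\Bigl(\frac{W_{n+1}}{\eps}-4\Bigr)\log\frac{t_{n+1}}{t_n}
=\frac2\eps a_nG_n+O(\eta(n)).
\]
Hence $V_{n+1}/V_n=1+\frac2\eps a_nG_n+O(\eta(n)+a_n^2)$. The implied constants are deterministic and the error is $o(a_n)$. So there are numbers $r_n\to0$ such that
\begin{equation}\label{key}
\E(V_{n+1}|\F_n)-V_n\le a_nV_n\Bigl(\frac2\eps g_n+r_n\Bigr).
\end{equation}
Choose $n_0$ so that $r_n\le\min(1,2\delta/\eps)$ for $n\ge n_0$. For such $n$, on $A_n$, there are two cases.
\begin{itemize}
\item If $W_n\ge\eps$, then $g_n\le-\delta$, and the right side of (\ref{key}) is at most $0$.
\item If $W_n<\eps$, then $V_n\le t_n^{-3}$, and $g_n\le0$ by (H1). Since $t_{n+1}\log t_n\le(t_n+1)(t_n-1)\le t_n^2$, the right side of (\ref{key}) is at most
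\[
\frac{\eta(n)\log t_n}{t_n^3}\le\frac{\eta(n)}{t_nt_{n+1}}=\frac1{t_n}-\frac1{t_{n+1}} .
\]
\end{itemize}
As $A_{n+1}\subset A_n$, the sequence $(V_n+1/t_n)\mathrm{I}_{A_n}$, $n\ge n_0$, is a non-negative supermartingale. By Theorem \ref{doob}, $\sup_nV_n<\infty$ a.e. on $A$, and there
\[
\limsup_nW_n=\limsup_n\ \eps\Bigl(4+\frac{\log V_n}{\log t_n}\Bigr)\le4\eps .
\]
Let $\delta\downarrow0$ and then $\eps\downarrow0$ along sequences. This proves the a.e. convergence.

\medskip
\noindent(b) Let $c=\min(1,2\delta/C)$. The same two cases show that $2g_n\le-c(W_n-\eps)$ on $A_n$. By (\ref{step}), the numbers $u_n=\E(W_n\mathrm{I}_{A_n})$ satisfy the standard recursion
\[
u_{n+1}\le\E(W_{n+1}\mathrm{I}_{A_n})\le(1-c\eta(n))u_n+c\eps\eta(n)+C\eta(n)^2 .
\]
Once $C\eta(n)\le c\eps$, this gives $u_{n+1}-2\eps\le(1-c\eta(n))(u_n-2\eps)$. Since $\sum\eta(n)=\infty$, it follows that $\limsup u_n\le2\eps$. Therefore $\limsup\E W_n\le2\eps+C(1-\mathrm{P}(A))$. Let $\delta\downarrow0$ and then $\eps\downarrow0$.

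\medskip
\noindent(c) If $W_n\to0$, only finitely many $n$ have $W_n\ge\eps$, and for each of them $g_n<0$ by (H1).

\medskip
\noindent(d) We use long runs of inputs, as in the law of Erd\H{o}s and R\'enyi \cite{ER}. The input distribution has a density, so its support contains $N+1$ distinct points $z_0,\dots,z_N$. Choose $\rho>0$ so that their mutual distances exceed $4\rho$. Let $B_j$ be the ball of center $z_j$ and radius $\rho$, and put
\[
p=\min_j\mathrm{P}\{\xi(1)\in B_j\}\in(0,1),\qquad k_n=\Bigl\lfloor\frac{\log n}{2\log(1/p)}\Bigr\rfloor .
\]
Then $p^{k_n}\ge n^{-1/2}$. For large $n$, the steps $m\in[n/2,n)$ contain at least $n/(3k_n)$ disjoint blocks of $k_n$ consecutive steps. The probability that none of these blocks has all its inputs in $B_j$ is at most $\exp(-\sqrt n/(3k_n))$, which is summable in $n$. By the Borel--Cantelli lemma, a.e., for all large $n$ and all $j$, some block in $[n/2,n)$ has all its inputs in $B_j$.

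Suppose that a trajectory with this property converges to a configuration $y$. Each $y_i$ is within $2\rho$ of at most one of the $N+1$ points, so some $z_j$ is farther than $2\rho$ from every $y_i$. Then $\|\omega_i(m)-z_j\|>2\rho$ for all $i$ and all large $m$. If moreover $\xi(m+1)\in B_j$, then (\ref{alg}) gives, with $\lambda_i=\eta(m)\Lambda(i,v)$,
\[
\|\omega_i(m+1)-z_j\|\le(1-\lambda_i)\|\omega_i(m)-z_j\|+\lambda_i\rho\le\|\omega_i(m)-z_j\|-\lambda_i\rho .
\]
Since $\lambda_v=\eta(m)$, the sum $D_m=\sum_i\|\omega_i(m)-z_j\|$ decreases by at least $\rho\eta(m)$ at such a step. As $\eta$ is non-increasing, $D_m$ decreases by at least $\rho k_n\eta(n)$ across some block in $[n/2,n)$, for every large $n$. But $D_m$ converges, so $k_n\eta(n)\to0$, which is (L). \hfill$\square$

\section{Study of the learning parameter}

Assume (H1) and (U). Theorem \ref{main} classifies the following decays considered in \cite{BCT}. In each case we shift the index so that $\eta$ is positive, decreasing and smaller than $1$.
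\begin{enumerate}
\item For $\eta(n)=n^{-\alpha}$ with $0<\alpha\le1$, and for $\eta(n)=\sqrt{6\log n}/(\sqrt n+1)$, the weights converge a.e. and in mean square.
\item For $\eta(n)=1/\log n$ and $\eta(n)=1/\sqrt{\log n}$, the weights converge in mean square, but a.e. have no limit.
\end{enumerate}
For the two decays in the second item, the simulations of \cite[Section 3]{BCT} report only convergence in mean. This agrees with part (d).

Part (d) also applies to a constant multiple of $1/\log n$, the decay conjectured in \cite{CFP} to give both ordering and convergence. For data with a density, that convergence cannot be a.e., whatever the constant.

\section{Application to uniformly distributed data}

We verify the hypotheses for the example quoted in \cite[Remark 2]{BCT}, whose limit is classical \cite{CFP,FT}. Let $M=1$, let the data be uniform on $[0,1]$, and take the winner-take-all rule $\Lambda(i,v)=\delta_{iv}$. Let the initial weights lie in $[0,1]$, numbered in increasing order. The winner moves inside its own cell, so the order is preserved and we may take $\Theta=\{0\le y_1<\dots<y_N\le1\}$.

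Put $\tilde\omega_i=(2i-1)/(2N)$ and
\[
d_0=2y_1,\qquad d_i=y_{i+1}-y_i\quad(0<i<N),\qquad d_N=2(1-y_N).
\]
The cell of neuron $i$ is $[y_i-d_{i-1}/2,\ y_i+d_i/2]$. The integral of $x-y_i$ over it is $(q_i-q_{i-1})/8$, where $q_i=d_i^2-N^{-2}$. Summation by parts gives
\[
g(y)=\frac18\sum_{i=1}^N(y_i-\tilde\omega_i)(q_i-q_{i-1})
=-\frac18\sum_{i=0}^Nc_i\Bigl(d_i-\frac1N\Bigr)^2\Bigl(d_i+\frac1N\Bigr),
\]
with $c_0=c_N=\frac12$ and $c_i=1$ otherwise. This polynomial is negative on the closure of $\Theta$, except at $\tilde\omega$. So (H1) holds, and (U) holds by Remark \ref{unif}.

For every $N$ and every learning parameter satisfying (H2), the weights therefore converge in mean square to the points $(2i-1)/(2N)$. They converge a.e. if and only if $\eta(n)\log n\to0$.

\section{Conclusion}

The conditions $\sum\eta(n)=\infty$ and $\eta(n)\to0$ do not give the a.e. convergence claimed in \cite{BCT}. With the uniform drift used in that paper they give convergence in mean square, and a.e. convergence holds exactly when $\eta(n)\log n\to0$. This whole range is obtained from the expansion (\ref{step}) and a single supermartingale, with no differential equation and no regularity of the mean field. As in \cite{BCT}, the drift condition remains a hypothesis, to be checked for each distribution of the data.

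\end{document}
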